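# MINIMAX ESTIMATION OF A BOUNDED, PREDICTABLE REGRESSION FUNCTION IN EVERY NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observation $X_i$ has law $F_i(a_i;dx)$. All that is known of the regression function $a=(a_1,\dots,a_n)$ is that each $a_i$ lies in a given bounded set, and $a_i$ may depend on the earlier observations. Suppose that each parameter has an unbiased estimator whose variance matches a bound from two overlapping laws, within a constant $\kappa$. For every seminorm, we determine the minimax risk up to factors depending only on $\kappa$, and attain it by a minimum distance estimator. No logarithm is lost, and in the normal shift model the constants are universal. The formula holds also for nonrandom $a$ if the signal to noise ratios are bounded below or the seminorm is Hilbertian; an example shows that it can fail otherwise. The lower bound rests on a causal strengthening of the Bednorz–Latała theorem. Finally, for arbitrary families of mutually absolutely continuous laws, additive statistics estimate additive functionals optimally within a factor 9. For a fixed family, this shows that the unbiasedness hypothesis is necessary for $\sqrt n$ consistency in mean square.

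## 1. Introduction.

Let $X_1,\dots,X_n$ be observed in that order, the law of $X_i$ being $F_i(a_i;dx)$. The families $F_i$ are known, and no relation among the numbers $a_i$ is assumed. Millar (1982) found that this problem, with one parameter per observation, admits $\sqrt n$ consistent estimation in a suitable weak metric, although not in the $L^2$ metric. His estimator minimizes a distance between the sequential empirical distribution and its expectation, and its optimality is measured by a loss built from that same distance. In Section 13B he raises the possibility of dependent observations.

This leaves a basic question. If the statistician is handed an arbitrary norm, how well can $a$ be estimated in it, and is some minimum distance recipe optimal? The present paper answers this up to constant factors for a class of models that includes the following two. The regression function is allowed to be *predictable*, that is, to react to the past.

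*Shift models.* Here $X_i=a_i+\sigma_iZ_i$ and $|a_i|\le\delta_i$. The errors are iid with mean zero. Either they are normal, with $\delta_i$ and $\sigma_i$ unrestricted, or they have variance one and finite Fisher information, and $\delta_i\le\sigma_i$.

*Exponential models.* Here $a_i$ is the mean parameter of a one parameter exponential family. It ranges over an interval of length $2\delta_i$ inside a fixed compact set of interior means, and one may take $\sigma_i=1$.

Let $B^*$ be the dual unit ball of the norm, and let $G$ be standard normal in $R^n$. The minimax risk turns out to be of the order of

$$K=\inf_{B^*\subset T_1+T_2}\Big\{\sup_{t\in T_1}\sum_i\delta_i|t_i|+E\sup_{t\in T_2}\Big|\sum_i\sigma_it_iG_i\Big|\Big\}.$$

Each functional in $B^*$ is thus split in two. One part is not estimated at all and contributes bias. The other is estimated as accurately as if the errors were normal. The constants do not depend on $n$, the norm, or the numbers $\delta_i,\sigma_i$.

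Earlier results of this precision known to us concern special losses. Donoho, Liu and MacGibbon (1990) treat hyperrectangles under squared Euclidean loss, and Neykov (2023) treats convex sets under that loss. One real functional is treated by Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019). For vector targets, Juditsky and Nemirovski (2018, 2020) prove near optimality of linear and polyhedral estimators, with logarithmic factors and with structural conditions on the norm. Polyhedral estimators are minimum distance estimators, and already use the splitting above.

Our upper bound combines known tools: the majorizing measure theorem (Talagrand, 1987) and the truncation of Catoni (2012). Bartl and Mendelson (2025) combine chaining with robust mean estimation for iid data. When $\delta_i$ and $\sigma_i$ are comparable, the lower bound follows quickly from the theorem of Bednorz and Latała (2014) on Bernoulli processes.

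The main new step is the lower bound for arbitrary ratios $\delta_i/\sigma_i$. We construct a predictable regression function of size comparable to $K$ under which the data have almost the law they would have without any signal. This result, Proposition (7.1), contains the Bednorz–Latała theorem, and its proof does not use that theorem. Predictability is essential to it: for nonrandom regression functions the formula can fail by an unbounded factor.

Several ideas in that proof come from elsewhere. Truncated distances, and the decompositions derived from them, are Talagrand's (see Talagrand, 2021). Mutual information replaces chaining in Liu (2025). The area identity in Lemma (7.7) is of the kind used by Pathak and Zhivotovskiy (2026) and Zadik (2026). Liu and Zadik (2026) give an information theoretic proof of the Bednorz–Latała theorem. The last two preprints are cited from memory, and no proof below relies on them.

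Sections 2–4 introduce the model, the metrics and the estimators. Section 5 states the main results, and Section 6 gives examples. Sections 7–9 contain the proofs. Section 10 examines the unbiasedness hypothesis, and Section 11 records the limits of the theory.

## 2. The model.

For each $i$, let $\Theta_i\subset R$ and let $\{F_i(\theta;dx):\theta\in\Theta_i\}$ be a probability kernel. A regression function is *fixed* if it is a nonrandom point of $\prod\Theta_i$ and the $X_i$ are independent with laws $F_i(a_i)$. It is *predictable* if, for some filtration $(\mathscr F_i)$, each $a_i\in\Theta_i$ is $\mathscr F_{i-1}$ measurable, and $X_i$ is $\mathscr F_i$ measurable with conditional law $F_i(a_i)$ given $\mathscr F_{i-1}$. The field $\mathscr F_0$ may contain unobserved random variables.

Let $\|\cdot\|$ be a nonzero seminorm on $R^n$. With estimators $\hat a$ depending only on $X=(X_1,\dots,X_n)$, put

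$$R=\inf_{\hat a}\sup_{a\ \rm fixed}(E\|\hat a-a\|^2)^{1/2},\qquad R^p=\inf_{\hat a}\sup_{a\ \rm predictable}(E\|\hat a-a\|^2)^{1/2}.\tag{2.1}$$

Clearly $R\le R^p$. The hypotheses involve numbers $\kappa\ge1$ and $0<\delta_i\le\sigma_i$.

(2.2) There are constants $c_i$ and statistics $q_i$ such that, for all $\theta\in\Theta_i$,
$$|\theta-c_i|\le\kappa\delta_i,\qquad E_\theta q_i=\theta,\qquad {\rm Var}_\theta\,q_i\le\kappa^2\sigma_i^2 .$$

(2.3) There are $\theta_i^\pm\in\Theta_i$ with $\theta_i^+-\theta_i^-=2\delta_i$, whose densities $f_i^\pm$ satisfy
$$\Delta_i\equiv\frac12\int\frac{(f_i^+-f_i^-)^2}{f_i^++f_i^-}\le\frac{\delta_i^2}{\sigma_i^2},\qquad \int f_i^+\wedge f_i^-\ge\frac1\kappa .$$

Two elementary inequalities help to check (2.3):
$$\Delta_i\le\int\big(\sqrt{f_i^+}-\sqrt{f_i^-}\big)^2,\qquad \int f_i^+\wedge f_i^-\ge1-\Delta_i^{1/2}.$$

Throughout, $C$ and $c$ denote positive universal constants, $|\cdot|$ is the Euclidean norm, and $\epsilon$ is a vector of independent symmetric signs. Products such as $\delta\epsilon$ are coordinatewise. We write ${\rm clip}_b(x)=\max(-b,\min(x,b))$.

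## 3. Metrics and decompositions.

Let $B^*=\{t:\langle t,x\rangle\le\|x\|\text{ for all }x\}$ and $|t|_\delta=\sum\delta_i|t_i|$. For bounded $T\subset R^n$, define

$$K(T;\delta,\sigma)=\inf_{T\subset T_1+T_2}\Big\{\sup_{T_1}|t|_\delta+E\sup_{T_2}|\langle t,\sigma G\rangle|\Big\},\qquad K=K(B^*;\delta,\sigma).\tag{3.1}$$

Multiplying $\delta$ or $\sigma$ by $b\ge1$ increases $K$ by at most the factor $b$.

Fix a finite symmetric set $T\subset B^*$ with $B^*\subset2\,{\rm conv}\,T$. Passing to convex hulls does not change the suprema in (3.1), so

$$\|x\|\le2\max_{t\in T}\langle t,x\rangle,\qquad K(T;\delta,\sigma)\le K\le2K(T;\delta,\sigma).\tag{3.2}$$

Jensen's inequality gives a way of bounding $K$ from below.

(3.3) If $M=E[\sigma G\mid\mathscr A]$ for some field $\mathscr A$, and $|M_i|\le\delta_i$ for all $i$, then $E\|M\|\le K$.

## 4. Minimum distance estimators.

Choose $u:T\to R^n$ such that
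$$\max_T|t-u(t)|_\delta+E\max_T|\langle u(t),\sigma G\rangle|\le2K,$$
and set $U=u(T)\cup\{0\}$.

We use the majorizing measure theorem (Talagrand, 1987, 2021) in the following form. There are maps $\pi_j:U\to U$, $j\ge0$, such that $\pi_0=0$, $\pi_j$ takes at most $2^{2^j}$ values, $\pi_j$ is the identity for large $j$, and

$$\max_{u\in U}\sum_{j\ge1}2^{j/2}|\sigma(\pi_ju-\pi_{j-1}u)|\le C\,E\max_{u\in U}|\langle u,\sigma G\rangle| .\tag{4.1}$$

Call $w_j(t)=\pi_ju(t)-\pi_{j-1}u(t)$ a link of level $j$. For a nonzero link $w$ of level $j$, let $\ell=2^{j/2}/(\sqrt2\,\kappa|\sigma w|)$ and
$$\chi_{j,w,i}(x)=\ell^{-1}{\rm clip}_1\big(\ell w_i(q_i(x)-c_i)\big).$$
For $w=0$, put $\chi_{j,w,i}=0$. Define

$$\psi_{ti}(x)=t_ic_i+\sum_j\chi_{j,w_j(t),i}(x).\tag{4.2}$$

The discrepancy between the data and a candidate $b\in\prod\Theta_i$ is

$$D(b)=\max_{t\in T}\Big|\sum_i\psi_{ti}(X_i)-\sum_i\int\psi_{ti}(x)F_i(b_i;dx)\Big|.\tag{4.3}$$

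This is a seminorm of the difference between the empirical measure of the pairs $(i,X_i)$ and its expectation under $b$. It is Millar's recipe, with a distance adapted to the loss.

The *minimum distance estimator* $\hat a$ is any measurable choice with $D(\hat a)\le\inf D+K$. One exists, since the infimum may be taken over a countable set.

## 5. Optimality and consistency.

(5.1) THEOREM. *Assume* (2.2) *and* (2.3). *For every $n$ and every seminorm, the minimum distance estimator satisfies*
$$\frac{cK}{\kappa}\le R^p\le\sup_{a\ \rm predictable}(E\|\hat a-a\|^2)^{1/2}\le C\kappa K .$$

The upper bound uses only the first two conditional moments of $q_i(X_i)$. It therefore survives any departure from the model that keeps the conditional means in $\Theta_i$ and the conditional variances below $\kappa^2\sigma_i^2$.

For normal errors, the restriction $\delta_i\le\sigma_i$ can be removed.

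(5.2) THEOREM. *Let $F_i(\theta)=N(\theta,\sigma_i^2)$ and $\Theta_i=[-\delta_i,\delta_i]$, with arbitrary positive $\delta_i$ and $\sigma_i$. For every seminorm, $cK\le R^p\le CK$. The upper bound is attained by minimizing* (4.3) *with $\psi_{ti}(x)=u_i(t)x$.*

In two important cases, fixed regression functions are already least favorable up to constants.

(5.3) THEOREM. *Assume* (2.2) *and* (2.3).

(a) *If $\sigma_i\le\gamma\delta_i$ for all $i$, then $R\ge cK/(\kappa\gamma)$ for every seminorm.*

(b) *If $\|x\|=|Ax|$ for some matrix $A$, then $R\ge cK/\kappa$, whatever the ratios $\delta_i/\sigma_i$.*

Some such restriction is needed.

(5.4) PROPOSITION. *For every integer $J\ge2$, there are a normal shift model with $\sigma_i=1$ and constant $\delta_i$, and a seminorm, for which $R\le10$ and $R^p\ge cJ$.*

For a single family, the question of $\sqrt n$ consistency in mean square can now be settled as follows.

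(5.5) COROLLARY. *Let all $F_i$ equal one family of mutually absolutely continuous laws, indexed by a bounded set $\Theta$ with at least two points. The following are equivalent.*

(a) *The average $n^{-1}\sum a_i$ can be estimated with mean squared error $O(1/n)$, uniformly over fixed $a$.*

(b) *The parameter $\theta$ has an unbiased estimator of bounded variance.*

(c) *For all $n$ and all seminorms, both $R$ and $R^p$ lie between two positive multiples of $E\|\epsilon\|$, the multiples depending only on the family.*

Thus, for such a family, $\sqrt n$ consistency for the average already determines the minimax rate in every seminorm.

## 6. Examples.

6.A *Shift models.* Let $X_i=a_i+\sigma_iZ_i$ with $|a_i|\le\delta_i\le\sigma_i$. Suppose that $Z_i$ has mean zero, variance one and Fisher information $I<\infty$; necessarily $I\ge1$. At the points $\pm\delta'$, the Hellinger bound gives $\Delta_i\le I\delta'^2/\sigma_i^2$. Hence (2.2) and (2.3) hold with $q_i(x)=x$, $\kappa=2\sqrt I$, and with $\delta_i/(2\sqrt I)$ and $\sigma_i/\sqrt I$ in place of $\delta_i$ and $\sigma_i$. So $R^p$ is of order $K$, with constants depending only on $I$.

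6.B *Exponential models.* Take for $q_i$ the natural statistic. On a compact set of interior means, both its variance and the Fisher information are bounded. The argument of 6.A applies, with $\kappa$ depending only on the family and the compact set. This covers the binary and Poisson response models, parametrized by their means.

6.C *Sampling a sequence.* Let $|a_i|\le1$. Suppose $a_i$ is revealed with probability $p_i\in(0,1/2]$ and is otherwise missing. Let $q_i=a_i/p_i$ when $a_i$ is revealed and $q_i=0$ otherwise. The hypotheses hold with $\delta_i=1$, $\sigma_i=p_i^{-1/2}$ and $\kappa=2$. Theorem (5.1) gives the optimal accuracy in every norm, with universal constants, when the sequence can react to what has been sampled.

6.D *Two metrics.* Assume (5.5b), under the conditions of that corollary. Identify $a$ with the step function on $[0,1]$ whose successive values are the $a_i$.

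Let $\|a\|$ be the $L^2$ norm of $Aa$, for a fixed bounded operator $A$ on $L^2$. Then $nE\|\epsilon\|^2$ is the squared Hilbert–Schmidt norm of $A$ restricted to these step functions. The first and second moments of $\|\epsilon\|$ are comparable. Hence $\sqrt n$ consistency in mean square is possible exactly when $A$ is Hilbert–Schmidt. The identity operator corresponds to Millar's negative Proposition (5.5).

Next let $\|a\|$ be the Hölder seminorm of order $\alpha<1/2$ of the indefinite integral of $a$. Then $E\|\epsilon\|$ is of order $n^{-1/2}$, and the minimum distance estimator attains this rate. In a shift model, the unconstrained least squares estimate $X$ has error at least $n^{\alpha-1}\max|Z_i|$. It misses the rate when the tails of $Z_i$ have index between $2$ and $2/(1-2\alpha)$.

## 7. Concealed drifts.

In this section $T$ is any finite symmetric set, $\sigma_i=1$ and $0<\delta_i\le1$. Let $Q_i$ be probabilities and $Q=\prod Q_i$. Let $s_i$ be functions with
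$$\int s_i\,dQ_i=0,\qquad\int s_i^2\,dQ_i\le1,\qquad\delta_i|s_i|\le1 .$$
Write $X_{<i}=(X_1,\dots,X_{i-1})$.

(7.1) PROPOSITION. *For every $\eta>0$, there are a random element $\tau$ of $T$, variables $X_1,\dots,X_n$, and functions $\xi_i=\xi_i(\tau,X_{<i})$ with $|\xi_i|\le\delta_i$, such that:*

(a) *given $(\tau,X_{<i})$, the law of $X_i$ is $(1+\xi_is_i)Q_i$;*

(b) *the law of $X$ is within $\eta$ of $Q$ in total variation;*

(c) $K(T;\delta,1)\le C\,E\langle\tau,\xi\rangle+\eta$.

Take $Q_i$ uniform on $\{\pm1\}$, $s_i(x)=x$ and $\delta_i=1$. Then $E\langle\tau,\xi\rangle=E\langle\tau,X\rangle\le E\max_T\langle t,X\rangle$. Letting $\eta\to0$ and using (3.2), we recover the Bednorz–Latała theorem in the form

$$K(B^*;1,1)\le C\,E\|\epsilon\| .\tag{7.2}$$

The proof of (7.1) has three parts. We express $K$ through a law $\mu$ on $T$. We compare that expression with the information in certain auxiliary normal channels. We then choose the drift $\xi$ so that the data reveal little about those channels.

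7.A *A variational form.* Call a pair $\Psi:T\to R^n$, $v:T\to R$ *admissible* if
$$E\max_{t\in T}\{\langle\Psi(t),G\rangle-v(t)\}\le0 .$$
This forces $v\ge0$. For $\tau$ with law $\mu$, put
$$V(\mu)=\inf_{(\Psi,v)\ \rm admissible}E\{|\tau-\Psi(\tau)|_\delta+v(\tau)\}.$$

The admissible pairs form a convex set. The expression minimized is convex in the pair and linear in $\mu$. By the minimax theorem,
$$\max_\mu V(\mu)=\inf_{(\Psi,v)}\max_t\{|t-\Psi(t)|_\delta+v(t)\}.$$
For an admissible pair, $E\max_t\langle\Psi(t),G\rangle\le\max v$. Using the decomposition given by the odd function $\{\Psi(t)-\Psi(-t)\}/2$, we obtain

$$K(T;\delta,1)\le2\max_\mu V(\mu).\tag{7.3}$$

7.B *Auxiliary channels.* Choose $\lambda>0$ with $\lambda|t_i|<\delta_i$ for all $t\in T$ and all $i$. For $j\ge0$, let $\lambda_j=2^j\lambda$ and
$$d_j(t,t')=\sum_i\min\{\lambda_j^2(t_i-t_i')^2,\delta_i^2\}.$$
Then $d_j^{1/2}$ is a translation invariant metric.

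The Gaussian kernel is positive definite. Hence there are maps $f_j$ from $T$ to a Euclidean space such that
$$|f_j(t)-f_j(t')|^2=\sum_i\delta_i^2\big[1-\exp\{-\lambda_j^2(t_i-t_i')^2/\delta_i^2\}\big].$$
The right side lies between $d_j(t,t')/2$ and $d_j(t,t')$.

For $j\ge1$, let $Y_j=f_j(\tau)+Z_j$, where the $Z_j$ are standard normal and independent of each other and of $\tau$. Let $Y_0$ be constant. With $I$ denoting mutual information, define

$$I_j=I(\tau;Y_j),\qquad S(\mu)=\sum_{j\ge1}I_j/\lambda_j\le\lambda^{-1}\log({\rm card}\,T).\tag{7.4}$$

It is important that the channels do not depend on $\mu$.

We use the identity of Guo, Shamai and Verdú (2005). Let $W$ be a bounded random vector and $G$ an independent standard normal vector. Let $m(z)$ be the least mean squared error for estimating $W$ from $zW+G$. Then $m$ is nonincreasing, and
$$I(W;zW+G)=\int_0^z y\,m(y)\,dy .$$
In particular, this information lies between $z^2m(z)/2$ and $z^2m(0)/2$.

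(7.5) LEMMA. *For each $j$, let $W_j$ be $Y_j$ or $(Y_j,Y_{j-1})$. Let $\phi_j$ be an $R^n$ valued function of $W_j$, with $\lambda_j|\phi_j|$ uniformly bounded. Put $\Psi(t)=\sum_jE[\phi_j\mid\tau=t]$. For every $b>0$,*
$$V(\mu)\le E|\tau-\Psi(\tau)|_\delta+\sum_j\Big\{\frac{b\lambda_j}2E|\phi_j|^2+\frac{I(\tau;W_j)}{b\lambda_j}\Big\}.$$

PROOF. Let $P_{jt}$ be the law of $W_j$ when $\tau=t$, and let $P_j$ be its $\mu$ mixture. The divergences ${\rm KL}(P_{jt}\|P_j)$ are uniformly bounded. Write $\Lambda=b\lambda_j$. For every $g\in R^n$, the entropy inequality gives
$$\int\Big(\langle\phi_j,g\rangle-\frac\Lambda2|\phi_j|^2\Big)dP_{jt}-\frac{{\rm KL}(P_{jt}\|P_j)}\Lambda\le\frac1\Lambda\log\int e^{\Lambda\langle\phi_j,g\rangle-\Lambda^2|\phi_j|^2/2}\,dP_j .$$
The right side does not involve $t$. When $g=G$, its expectation is at most zero by Jensen's inequality. Summing over $j$ shows that $\Psi$ is admissible together with
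$$v(t)=\sum_j\Big\{\frac{b\lambda_j}2\int|\phi_j|^2dP_{jt}+\frac{{\rm KL}(P_{jt}\|P_j)}{b\lambda_j}\Big\}.$$
Now average over $\mu$. ∎

(7.6) LEMMA. *For every $\mu$, $V(\mu)\le CS(\mu)+C\lambda\max_T|t|^2$.*

PROOF. For $j\ge1$, let $\hat t_j=\hat t_j(Y_j)\in T$ minimize the posterior mean of $|f_j(\tau)-f_j(\hat t_j)|^2$. A draw from the posterior has mean squared error twice the least possible, hence at most $4I_j$. Therefore
$$D_j\equiv Ed_j(\tau,\hat t_j)\le8I_j .$$
Put $\hat t_0=0$, so that $D_0=\lambda^2E|\tau|^2$. For $j\ge1$, define
$$\phi_{ji}={\rm clip}_{3\delta_i/\lambda_j}(\hat t_{ji}-\hat t_{j-1,i}).$$

Fix $i$, and let $e_j=\min\{\lambda_j|\tau_i-\hat t_{ji}|,\delta_i\}$. If $e_j$ and $e_{j-1}$ are both less than $\delta_i$, no clipping occurs and $\lambda_j|\phi_{ji}|\le e_j+2e_{j-1}$. So in all cases $\lambda_j|\phi_{ji}|\le3\max(e_j,e_{j-1})$. This yields
$$\lambda_j^2E|\phi_j|^2\le9(D_j+D_{j-1}).$$

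If every $e_j$ is less than $\delta_i$, then $\sum_j\phi_{ji}=\tau_i$. Otherwise let $k$ be the first index with $e_k=\delta_i$. The choice of $\lambda$ ensures $k\ge1$, and the terms with $j<k$ sum to $\hat t_{k-1,i}$. Thus
$$\delta_i\Big|\tau_i-\sum_j\phi_{ji}\Big|\le\delta_i\Big(\frac{\delta_i}{\lambda_{k-1}}+\sum_{j\ge k}\frac{3\delta_i}{\lambda_j}\Big)=\frac{8e_k^2}{\lambda_k}.$$
By Jensen's inequality, $E|\tau-\Psi(\tau)|_\delta\le8\sum_{j\ge1}D_j/\lambda_j$.

Conditional independence gives $I(\tau;Y_j,Y_{j-1})\le I_j+I_{j-1}$. Apply (7.5) with $b=1$. ∎

(7.7) LEMMA. *For every $\mu$, $S(\mu)\le16V(\mu)$.*

PROOF. Let $(\Psi,v)$ be admissible and put $r(t)=t-\Psi(t)$. Take $G$ independent of $\tau$ and the $Y_j$. Let $U_z=z\Psi(\tau)+G$, and let $m(z)$ be the least mean squared error for estimating $\Psi(\tau)$ from $U_z$. Consider
$$\Phi(z)=\max_{t\in T}\Big\{\langle\Psi(t)-\Psi(\tau),G\rangle-v(t)+v(\tau)-\frac z2|\Psi(t)-\Psi(\tau)|^2\Big\}\ge0 .$$
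A maximizer $\hat t$ also maximizes $\langle\Psi(t),U_z\rangle-v(t)-z|\Psi(t)|^2/2$. It can therefore be chosen as a function of $U_z$.

The function $\Phi$ is piecewise affine, with slope $-|\Psi(\hat t)-\Psi(\tau)|^2/2$. Integrating and using admissibility,

$$\int_0^\infty m(z)\,dz\le2E\Phi(0)\le2Ev(\tau).\tag{7.8}$$

Put $H_j=I(\tau;U_{\lambda_j})=\int_0^{\lambda_j}y\,m(y)\,dy$. Since $\sum_{\lambda_j\ge y}\lambda_j^{-1}\le2/y$, inequality (7.8) gives
$$\sum_jH_j/\lambda_j\le4Ev(\tau).$$

Let $\tau'$ be a conditionally independent copy of $\tau$ given $U_{\lambda_j}$. The chain rule, and the upper bound for the information in a normal channel, give
$$I_j\le H_j+I(\tau;Y_j\mid U_{\lambda_j})\le H_j+\tfrac14Ed_j(\tau,\tau').$$
Write $\tau-\tau'=r(\tau)-r(\tau')+\Psi(\tau)-\Psi(\tau')$. The triangle inequality shows that
$$Ed_j(\tau,\tau')\le6Ed_j(r(\tau),0)+6\lambda_j^2m(\lambda_j)\le6Ed_j(r(\tau),0)+12H_j .$$
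Hence $I_j\le4H_j+\frac32Ed_j(r(\tau),0)$.

Splitting the sum at $\lambda_j=\delta_i/|r_i|$ gives
$$\sum_j\lambda_j^{-1}\min(\lambda_j^2r_i^2,\delta_i^2)\le4\delta_i|r_i| .$$
It follows that $S(\mu)\le16Ev(\tau)+6E|r(\tau)|_\delta$. Take the infimum over admissible pairs. ∎

7.C *Proof of* (7.1). Let $\mu$ maximize $V$. Draw $\tau$ from $\mu$, together with the $Y_j$. We construct the $X_i$ successively, keeping $X$ and $(Y_j)$ conditionally independent given $\tau$.

Suppose that $X_{<i}$ has been constructed. Among functions $\zeta$ of $(\tau,X_{<i})$ with $|\zeta|\le\delta_i$, let $\xi_i$ maximize

$$E(\tau_i\zeta)-\frac12\sum_{j\ge0}\lambda_j^{-1}E\big(E[\zeta\mid Y_j,X_{<i}]\big)^2 .\tag{7.9}$$

The maximum is attained, since the functional is concave and continuous on a closed bounded convex subset of $L^2$. Draw $X_i$ from $(1+\xi_is_i)Q_i$ using fresh randomness. This gives (a).

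Let $\xi_{ij}=E[\xi_i\mid Y_j,X_{<i}]$, taken as a measurable function bounded by $\delta_i$. The gradient of (7.9) at $\xi_i$ is
$$r_i=\tau_i-\sum_{j\ge0}\lambda_j^{-1}E[\xi_{ij}\mid\tau,X_{<i}].$$
Comparison with $\zeta=\delta_i\,{\rm sign}\,r_i$ shows that $E(r_i\xi_i)=\delta_iE|r_i|$. Put $B_j=\sum_iE\xi_{ij}^2$. Summing over $i$, we obtain

$$\Gamma\equiv E\langle\tau,\xi\rangle=E|r|_\delta+\sum_{j\ge0}B_j/\lambda_j .\tag{7.10}$$

Given $(Y_j,X_{<i})$, the law of $X_i$ is $(1+\xi_{ij}s_i)Q_i$. Its divergence from $Q_i$ is at most $\xi_{ij}^2$. By the chain rule,

$$I(Y_j;X)+{\rm KL}(P_X\|Q)\le B_j .\tag{7.11}$$

For $j=0$, the right side is at most $\lambda\Gamma\le\lambda\max_T|t|_\delta$. Pinsker's inequality gives (b) when $\lambda$ is small.

Now condition on $X=x$. The law of $\tau$ becomes the posterior $\mu_x$, while the channels from $\tau$ to the $Y_j$ are unchanged. Apply (7.5) to $\mu_x$, with $b=32$ and
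$$\phi_j=\lambda_j^{-1}\big(\xi_{ij}(Y_j,x_{<i})\big)_{i\le n},\qquad j\ge0 .$$
For this choice, $\tau-\Psi(\tau)$ is exactly $r$. Apply (7.7) to $\mu_x$ as well, and average over $x$. With (7.10), this gives
$$ES(\mu_X)\le16\Big\{E|r|_\delta+16\sum_jB_j/\lambda_j+\tfrac1{32}ES(\mu_X)\Big\}\le256\,\Gamma+\tfrac12ES(\mu_X).$$
The left side is finite by (7.4), so $ES(\mu_X)\le512\,\Gamma$.

Finally, conditional independence gives $I(\tau;Y_j)=I(\tau;Y_j\mid X)+I(Y_j;X)$. By (7.10) and (7.11),
$$S(\mu)\le ES(\mu_X)+\sum_jB_j/\lambda_j\le513\,\Gamma .$$
Combine this with (7.3) and (7.6), and take $\lambda$ small. This proves (c). ∎

## 8. Proofs of (5.1)–(5.3).

UPPER BOUND IN (5.1). Translate so that $c_i=0$. The conditional second moment of $q_i(X_i)$ is then at most $2\kappa^2\sigma_i^2$.

For all real $y$, $\exp\{{\rm clip}_1(y)\}\le1+y+y^2$. Let $w$ be a nonzero link of level $j$. Successive conditioning gives, for either sign,
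$$E\exp\Big\{\pm\ell\Big(\sum_i\chi_{j,w,i}(X_i)-\langle w,a\rangle\Big)\Big\}\le\exp(2\ell^2\kappa^2|\sigma w|^2)=\exp(2^j).$$
So the error in parentheses exceeds $(1+x)\sqrt2\,\kappa\,2^{j/2}|\sigma w|$ in absolute value with probability at most $2\exp(-x2^j)$.

There are at most $4^{2^j}$ links of level $j$. For $x\ge3$, the probability that any link violates its bound is at most $Ce^{-x}$. Also $|\langle t-u(t),a\rangle|\le\kappa|t-u(t)|_\delta$. It follows from (4.1) that

$$\mathscr E\equiv\max_{t\in T}\Big|\sum_i\psi_{ti}(X_i)-\langle t,a\rangle\Big|\quad\text{satisfies}\quad(E\mathscr E^2)^{1/2}\le\beta\equiv C\kappa K\tag{8.1}$$

for every predictable $a$.

Apply this to a fixed regression function $b$. Jensen's inequality gives
$$\max_t\Big|\sum_i\int\psi_{ti}\,dF_i(b_i)-\langle t,b\rangle\Big|\le\beta .$$
This deterministic bound holds for every $b$, so $D(a)\le\mathscr E+\beta$. Therefore
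$$\max_t|\langle t,\hat a-a\rangle|\le\mathscr E+D(\hat a)+\beta\le2\mathscr E+2\beta+K .$$
Now use (3.2). ∎

For the lower bounds, rescale the coordinates, and the seminorm with them, so that $\sigma_i=1$. Under (2.3), translate so that $\theta_i^\pm=\pm\delta_i$.

(8.2) LEMMA. *Under* (2.3), $(E\|\delta\epsilon\|^2)^{1/2}\le\kappa R$.

PROOF. Use the prior $a=\delta\epsilon$. The two laws $F_i(\pm\delta_i)$ have a common component of mass $1/\kappa$. Let $\omega_i$ indicate that $X_i$ was drawn from it.

Condition on $X$, on $\omega$, and on the signs $\epsilon_i$ with $\omega_i=0$. The remaining signs are independent and symmetric. By convexity, the Bayes risk is at least $E\|\omega\delta\epsilon\|^2$. Averaging over $\omega$ inside the seminorm bounds this below by $\kappa^{-2}E\|\delta\epsilon\|^2$. ∎

LOWER BOUND IN (5.1). Put

$$Q_i=\tfrac12\{F_i(\delta_i)+F_i(-\delta_i)\},\qquad s_i=\frac{f_i^+-f_i^-}{\delta_i(f_i^++f_i^-)} .\tag{8.3}$$

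By (2.3), these satisfy the assumptions of Section 7. Take $\tau$ and the functions $\xi_i$ from (7.1).

At time $i$, choose $a_i=\pm\delta_i$ with probabilities $(1\pm\xi_i/\delta_i)/2$. This is a predictable regression function, with $\tau$ and the randomization placed in $\mathscr F_0$. It generates the law in (7.1a), and $E\langle\tau,a\rangle=E\langle\tau,\xi\rangle$.

Let $\tilde a$ be any estimator whose root mean squared error is at most $\rho$ for all predictable regression functions. Let $L$ be the largest value of $\|\delta\epsilon\|$. Then
$$\langle\tau,a\rangle\le\|a\|\le\|a-\tilde a\|+\min(\|\tilde a\|,L).$$
Under the prior $a=\delta\epsilon$, the data have law $Q$. Hence $E_Q\|\tilde a\|\le\rho+E\|\delta\epsilon\|$. By (7.1b) and (8.2),
$$E\langle\tau,\xi\rangle\le2\rho+\kappa R+L\eta\le3\kappa\rho+L\eta .$$
Use (7.1c) and (3.2), and let $\eta\to0$. ∎

PROOF OF (5.3a). Apply (7.2) to the seminorm $x\mapsto\|\delta x\|$. With (8.2), this gives
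$$K\le\gamma K(B^*;\delta,\delta)\le C\gamma E\|\delta\epsilon\|\le C\gamma\kappa R .\qquad∎$$

PROOF OF (5.3b). First apply (7.1) with $Q_i$ uniform on $\{\pm1\}$ and $s_i(x)=x$. Put $M=E[X\mid\tau]=E[\xi\mid\tau]$ and $\Sigma=EMM'$. Then $\Sigma_{ii}\le\delta_i^2$. For small $\eta$, also $\Sigma\le EXX'\le2\,{\rm Id}$. With $N^2={\rm tr}(A\Sigma A')$, part (c) gives
$$K\le CE\|M\|+2\eta\le CN+2\eta .$$

We bound $N$ by van Trees' argument (Gill and Levit, 1995). Let $z$ be standard normal in $R^n$ and $g=\Sigma^{1/2}z$. Define
$$\zeta_i=b_i\delta_i\sin(g_i/\delta_i),\qquad b_i=\tfrac14\exp\{\Sigma_{ii}/(2\delta_i^2)\}\le\tfrac12 .$$
Then $E\,\partial\zeta/\partial z=\Sigma^{1/2}/4$. Given $z$, choose the $a_i=\pm\delta_i$ independently with means $\zeta_i$. This is a prior on fixed regression functions.

In the notation (8.3), the data have conditional density $\prod(1+\zeta_is_i)$ with respect to $Q$. The score in $z$ of the joint density of $(z,X)$ is
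$$\dot l=-z+\sum_i\frac{s_i(X_i)}{1+\zeta_is_i(X_i)}\nabla\zeta_i .$$
Its terms are uncorrelated, and $1+\zeta_is_i\ge1/2$. Hence $E\dot l\dot l'\le{\rm Id}+\Sigma/2\le2\,{\rm Id}$.

For any estimator $\tilde a$ of finite risk, integration by parts and the Schwarz inequality give
$$N^2/4=E\langle A(\tilde a-\zeta),A\Sigma^{1/2}\dot l\rangle\le\sqrt2\,N\,(E\|\tilde a-\zeta\|^2)^{1/2}.$$
Because the seminorm is Hilbertian, $E\|a-\zeta\|^2\le E\|\delta\epsilon\|^2\le\kappa^2R^2$. Thus $N\le4\sqrt2(1+\kappa)R$. Let $\eta\to0$. ∎

PROOF OF (5.2). Even for predictable $a$, the variables $(X_i-a_i)/\sigma_i$ are iid standard normal. By the choice of $u$, and the comparability of moments of normal maxima, (8.1) holds with $\beta=CK$. The upper bound follows as before.

For the lower bound, take $\sigma_i=1$. Divide the coordinates into those with $\delta_i\le1$ and those with $\delta_i>1$. The quantity $K$ is at most the sum of its values for the seminorm restricted to the two groups. The minimax risk for either group is at most $2R^p$: set the other coordinates to zero, simulate their observations, and replace the estimate by a nearest vector supported on the group.

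The first group is covered by (5.1) and Example 6.A. We may therefore suppose that every $\delta_i>1$.

Let $k_i=\lceil\delta_i^2\rceil$, and define a matrix $P$ by $(Py)_i=k_i^{-1/2}\sum_{l\le k_i}y_{il}$. Then $PP'={\rm Id}$. Apply (7.2) to the seminorm $\|Py\|$, whose dual ball is $P'B^*$, and map the resulting decomposition by $P$. We have $|Py|_\delta\le\sum|y_{il}|$. By Jensen's inequality, the normal term does not increase. So
$$K\le CE\|P\epsilon\| .$$
The coordinates of $P\epsilon$ are independent and symmetric. They are bounded by $2\delta_i$ and have tails at most $2e^{-x^2/2}$.

Now give $a$ the uniform prior on the box, and let $a'$ be a conditionally independent copy given $X$. Then $E\|a-a'\|\le2R$, and the differences $a_i-a_i'$ are independent and symmetric.

The event $|X_i|\le\delta_i/2$ has probability at least $c$. On $[-\delta_i,\delta_i]$, the posterior density of $a_i$ is at least the $N(X_i,1)$ density. For $0\le x\le2\delta_i$ and standard normal $Z$, it follows that
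$$\Pr(8|a_i-a_i'|>x)\ge c\Pr(x/8<Z<x/8+1/4)\Pr(-1/2<Z<0)\ge c\,e^{-x^2/2}.$$

We use Lemma 4.6 of Ledoux and Talagrand (1991). If two vectors have independent symmetric coordinates, and the tail of each coordinate of the first is at most $b\ge1$ times the corresponding tail for the second, then their expected seminorms compare within the factor $b$. This gives $E\|P\epsilon\|\le CE\|a-a'\|\le CR$. ∎

## 9. Proof of (5.4).

The example has many scales. Without feedback, a signal at a fine scale betrays the signal at all coarser scales.

Define a tree with levels $1,\dots,J+1$. Level 1 is the root. Let $N_j$ be the number of nodes at level $j$, and put $r_j=100J^8N_j$. For $j\le J$, each node $v$ of level $j$ has one child $(v,s)$ for each $s\in\{\pm1\}^{r_j}$.

Let $m=N_J$, a power of two. At each level $j\le J$, assign to the nodes distinct rows $h_v$ of a Hadamard matrix of order $m$. Index the observations by $(j,k,l)$, with $j\le J$, $k\le r_j$ and $l\le m$. Take unit normal errors and $|a_{jkl}|\le\delta=m^{-1/2}$.

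For $v$ of level $j\le J$ and a child $w=(v,s)$, put
$$x_{vk}(a)=m^{-1/2}\sum_lh_{vl}a_{jkl},\qquad\rho_v^2=\frac{|x_v(a)|^2}{r_j},\qquad y_w(a)=\frac{\langle s,x_v(a)\rangle}{r_j}.$$
Bessel's inequality gives $\sum_v\rho_v^2\le1$ at each level. Also $|y_w(a)|\le\rho_v$. Let $\|a\|$ be the maximum of $|\sum y_w(a)|$ over paths from the root to a leaf, the sum being over the $J$ nodes other than the root.

*Predictable regression functions.* The $x_{vk}(G)$ are iid standard normal. Starting at the root, move from $v$ to $(v,{\rm sign}\,x_v(G))$. Let $v_j$ and $s_j$ be the successive nodes and sign vectors. The conditional mean $M$ of $G$ given this path has
$$M_{jkl}=(2/\pi)^{1/2}m^{-1/2}s_{jk}h_{v_jl}.$$
It lies in the box, and $\|M\|\ge(2/\pi)^{1/2}J$. By (3.3) and (5.2), $R^p\ge cJ$.

*Fixed regression functions.* The statistic $\hat\rho_v^2=|x_v(X)|^2/r_j-1$ has mean $\rho_v^2$ and variance at most $6/r_j$. By Chebyshev's inequality, outside an event of probability at most $J^{-2}$, we have $|\hat\rho_v^2-\rho_v^2|\le1/(4J^2)$ for every $v$.

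Call $v$ *flagged* if $\hat\rho_v^2\ge1/(2J^2)$; leaves are never flagged. Call a node *retained* if it is flagged or has a flagged descendant. Estimate each path sum by adding $y_w(X)$ over its retained nodes, and clip the result to $[-J,J]$.

Off the exceptional event, every flagged node has $\rho_v^2\ge1/(4J^2)$. There are at most $4J^3$ such nodes. So the retained nodes lie in a nonrandom set of at most $4J^4$ nodes. Each error $y_w(X)-y_w(a)$ has standard deviation at most $1/(10J^4)$. The sum of their absolute values over that set has root mean square at most $0.4$.

On any path, the first omitted term is at most 1 in absolute value. Each later term has an unflagged parent, so is at most $1/J$ off the exceptional event. The omitted terms therefore total at most 2.

On the exceptional event, the error is at most $2J$. The largest error over all paths thus has root mean square at most $0.4+2+2<5$. Take a vector whose path sums are nearest to these estimates in the maximum norm. It shows that $R\le10$. ∎

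## 10. Discussion of hypothesis (2.2).

The next result assumes neither (2.2) nor (2.3). The sets $\Theta_i$ and the real functions $h_i$ on them are arbitrary, and may be unbounded. For a statistic $\psi_i$, write $b_i(\theta)=E_\theta\psi_i-h_i(\theta)$.

(10.1) THEOREM. *Suppose that each family $F_i$ consists of mutually absolutely continuous laws. Suppose that some estimator of $\sum h_i(a_i)$ has root mean squared error at most $\rho>0$ at every fixed $a$. Then there are statistics $\psi_i$ with*
$$\sum_i\sup_\theta{\rm Var}_\theta\psi_i+2\rho\sum_i\sup_\theta|b_i(\theta)|\le7\rho^2 .$$
*Consequently, for measurable $h_i$ and every predictable $a$,*
$$E\max_{k\le n}\Big|\sum_{i\le k}\{\psi_i(X_i)-h_i(a_i)\}\Big|^2\le(9\rho)^2 .$$

Polyanskiy and Wu (2019) prove the closest result. They allow a moment constraint on $a$, which we do not. Their lower bound on the mean squared error of an average of fixed parameters requires bounded prior variances and loses an additive term of order $1/n$. Theorem (10.1) has neither feature. We use their minimax duality, together with the projection of Hájek (1968).

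PROOF. First let the $\Theta_i$ be finite. For probabilities $\nu_i,\mu_i^+,\mu_i^-$ on $\Theta_i$, consider
$$\Lambda=\sum_i\Big\{\int{\rm Var}_\theta\psi_i\,d\nu_i+\rho\int b_i\,d(\mu_i^+-\mu_i^-)\Big\}.$$
This is convex in the $\psi_i$ and affine in the probabilities.

Fix the probabilities. For $0\le s\le1$, let $\Pi_s$ be the product prior with factors $\{\nu_i+s\mu_i^++(1-s)\mu_i^-\}/2$. Let $\hat L$ be the given estimator, and put $e=\hat L-\sum h_i(a_i)$. The mean of $e$ under $\Pi_s$ is a polynomial in $s$, bounded by $\rho$ on $[0,1]$. Choose $s$ at which its derivative is at most $2\rho$.

Let $\psi_i(x)$ be the mean of $\hat L$ when $X_i=x$ and the other observations are generated under $\Pi_s$. Up to a constant,
$$E[e\mid a_i,X_i]=\psi_i(X_i)-h_i(a_i).$$
So the derivative just bounded equals $\frac12\sum\int b_i\,d(\mu_i^+-\mu_i^-)$.

The pairs $(a_i,X_i)$ are independent. Hence the variances of these conditional means sum to at most $Ee^2\le\rho^2$. The $i$th variance is at least $\frac12\int{\rm Var}_\theta\psi_i\,d\nu_i$. Altogether, $\Lambda\le2\rho^2+4\rho^2$.

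The minimax theorem now gives one choice of the $\psi_i$ with $\Lambda\le7\rho^2$ for all the probabilities. Add a constant to each $\psi_i$ so that the range of $b_i$ is centered at zero. This proves the first assertion for finite sets.

In general, fix $\theta_i^0\in\Theta_i$. Consider arrays $(\psi_i,v_i,\beta_i)$ with $\psi_i\in L^2(F_i(\theta_i^0))$, $v_i,\beta_i\ge0$ and $\sum(v_i+2\rho\beta_i)\le7\rho^2$. For each $i$ and $\theta$, the constraints
$${\rm Var}_\theta\psi_i\le v_i,\qquad|b_i(\theta)|\le\beta_i$$
define a convex set. This set is norm closed. Indeed, a convergent sequence has a subsequence converging almost everywhere under every $F_i(\theta)$, and uniform integrability and Fatou's lemma apply.

The constraints at the $\theta_i^0$ make the set bounded, hence weakly compact. The finite case supplies the finite intersection property, so all the constraints can be met at once.

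Finally, Doob's inequality bounds the root mean square of the maximum by $2\sqrt7\rho+7\rho/2<9\rho$. ∎

PROOF OF (5.5). Assume (a). Apply (10.1) with $h_i(\theta)=\theta$ and $\rho=O(\sqrt n)$. For each $n$, some $\psi_i$ has variance $O(1)$ and bias $O(n^{-1/2})$, uniformly in $\theta$. The compactness argument just given yields (b).

Assume (b). Choose two points of $\Theta$, and let $\delta_i=\sigma_i$ be half their distance. Since $\Delta_i\le1$ always, (2.2) and (2.3) hold with $\kappa$ depending only on the family. Then (5.1), (7.2) and (8.2) give (c).

Applying (c) to the seminorm $|n^{-1}\sum x_i|$ gives (a). ∎

## 11. Scope and extensions.

(11A) *Other metrics.* Theorems (5.1)–(5.3) concern seminorms of $\hat a-a$. They do not treat general nonlinear metrics, such as Millar's $d_F$. For families without a suitable unbiased estimator, we obtain only the result (10.1) on additive functionals.

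(11B) *Fixed regression functions.* For a general seminorm and signal to noise ratios tending to zero, we have $R\le C\kappa K$ but no matching formula for $R$. Proposition (5.4) shows that such a formula must differ from $K$.

(11C) *Constants and computation.* The results are finite sample bounds up to constant factors. They give no limit distribution, and no optimality under gross error contamination. The set $T$ can be exponentially large, and we make no claim of efficient computation.
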